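# The Condition Number Enters the Exponent: Nash Equilibria of PL Games with One Low-Dimensional Player

Claude

*Autonomous unpublished manuscript*

## Abstract

In minimization and in zero-sum games, the Polyak–Łojasiewicz (PL) condition can replace strong convexity at a cost polynomial in the condition number $\kappa$. We show that in general-sum games the cost can be exponential. We consider smooth two-player games that satisfy the $n$-sided PL condition of Chao and Etesami and a boundedness assumption on best responses. One player has a $k$-dimensional strategy, and the other has a strategy of arbitrary dimension.

If the latter player's cost is strongly convex, an $\varepsilon$-Nash equilibrium can be found with about $(\kappa/\varepsilon)^k$ first-order queries. Under the PL condition alone, we prove that every randomized algorithm needs $(1/\varepsilon)^{\Omega(k\kappa/\log\kappa)}$ queries when $k\ge3$, $\kappa$ exceeds an absolute constant, and $\varepsilon\le c_k\kappa^{-3}$. We give an algorithm with $(1/\varepsilon)^{O(k\kappa)}$ queries, so the exponent is determined up to a factor $\log\kappa$.

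The threshold $k=3$ is exact. We find an $\varepsilon$-equilibrium with $O(\kappa^2\log^2(1/\varepsilon))$ queries for $k=1$, and with $\tilde O(\kappa^4/\varepsilon^2)$ queries for $k=2$.

## 1 Introduction

Many learning problems are games in which each agent faces a nonconvex objective. Often that objective is benign in the agent's own variables, in the sense that it satisfies the PL inequality
$$\|\nabla F(x)\|^2\ge2\mu\,\big(F(x)-\min F\big).$$
This inequality tolerates nonconvexity and whole manifolds of minimizers, which makes it a standard model for overparameterized networks [9]. It also gives gradient descent a linear rate [8, 15].

Experience suggests that the PL condition is nearly as good as strong convexity. Let $\kappa=L/\mu$, where $L$ is the smoothness constant. In minimization, the price of the weaker assumption is a factor $\kappa$ in place of $\sqrt\kappa$ [18]. In zero-sum games where both players satisfy it, an equilibrium is found in $\mathrm{poly}(\kappa)\log(1/\varepsilon)$ steps [17].

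Chao and Etesami [3] carried the condition to general-sum games. Their *$n$-sided PL condition* asks that each player's cost be PL in that player's own strategy, so that stationary profiles are exactly the Nash equilibria (NE). They asked whether the guarantees of the zero-sum case survive, and obtained linear rates under further hypotheses on the gap to best responses.

Some restriction is needed for a reason unrelated to PL. The strongly convex costs $\|x-T(y)\|^2$ and $\|y-x\|^2$ encode the fixed points of a map $T$ [10], and finding these takes exponentially many queries in the dimension [6]. This obstacle disappears when one player is low-dimensional, as when a large model interacts with a few prices or control parameters. A strongly convex opponent can then be replaced by its best response, whatever its dimension. This leads to our question.

> *Once dimension is no obstacle, does the $n$-sided PL condition deliver what strong convexity delivers, up to a factor polynomial in $\kappa$?*

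The answer is yes if the small player has at most two dimensions, in the sense that $\mathrm{poly}(\kappa,1/\varepsilon)$ queries suffice. From three dimensions on, the answer is no. The table lists our bounds for smooth games with bounded best responses, normalized as in Section 2. None depends on the dimension of the large player.

| Dimension $k$ of the small player | Assumption on the large player | First-order queries for an $\varepsilon$-NE |
|---|---|---|
| any | PL with a unique best response, e.g. strongly convex | $O\big((17\kappa/\varepsilon)^k\,\kappa\log(\kappa/\varepsilon)\big)$ |
| $1$ | PL | $O(\kappa^2\log^2(1/\varepsilon))$ |
| $2$ | PL | $O(\kappa^4\log^2(2\kappa)/\varepsilon^2)$ |
| $\ge3$ | PL | at most $(1/\varepsilon)^{Ck\kappa}$ |
| $\ge3$ | PL, with $\kappa\ge\kappa_0$ and $\varepsilon\le c_k\kappa^{-3}$ | at least $(1/\varepsilon)^{ck\kappa/\log\kappa}$ |

The last row is the main result. For $k=3$ and $\varepsilon=\kappa^{-4}$, strongly convex games need $\mathrm{poly}(\kappa)$ queries, while PL games need $2^{\Omega(\kappa)}$. To our knowledge, this is the first exponential separation between the two assumptions. The first row shows that nonconvexity by itself is harmless. The difficulty comes from having many best responses, which is the feature that makes the PL condition attractive for overparameterized models.

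### 1.1 Related Work

**PL versus strong convexity.** The separations known to us are polynomial. Yue, Fang and Lin [18] proved one for minimization. Pan and Li [13] proved one for minimax problems with a PL inner player, again $\kappa$ against $\sqrt\kappa$. Algorithms for such problems [12, 17] rely on the fact that all best responses have the same value, so it does not matter which one is played. In a general-sum game, the opponent does care which one is played. Mourrat [11] showed that gradient descent–ascent dynamics can fail to converge under the two-sided PL condition. Our lower bound applies to all first-order methods.

**Query complexity of fixed points.** Hirsch, Papadimitriou and Vavasis [6] proved the first lower bounds. We reduce from the randomized bound of Chen and Teng [5]. Our method for $k=2$ uses the classical idea of bisection guided by winding numbers; see [4, 6]. Bernasconi et al. [2] recently proved an exponential lower bound for nonconvex–nonconcave min-max problems, in which both players are high-dimensional.

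**Geometry of minimizer sets.** Minimizers of a $C^2$ function satisfying the PL condition form a manifold [16]. We exploit how strongly such a set can be folded. Our curve is a lacunary helix of the kind used in snowflake embeddings [1]. The frequency-multiplying chain that defines it resembles Nesterov's Chebyshev–Rosenbrock function [7], and we correct its phase errors backwards, as in the shadowing argument for expanding maps. Obstructions to Lipschitz selection are known for convex sets in infinite dimension [14]. The new ingredients are a device that makes the chain globally PL with a nearly optimal constant, and its coupling to the opponent through a torus.

## 2 PL Games with a Low-Dimensional Player

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The letters $C,c$ denote positive absolute constants, and $C_k,c_k$ denote positive constants that depend only on $k$. All of them may change from line to line.

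### 2.1 Definitions and Assumptions

Player 1 chooses $x\in\mathbb R^d$ and pays $f(x,y)$. Player 2 chooses $y\in\mathbb R^k$ and pays $g(x,y)$. The first two assumptions are those of [3] with $n=2$.

**Assumption 2.1 (Smoothness).** Both $f$ and $g$ are $L$-smooth on $\mathbb R^{d+k}$.

**Assumption 2.2 (2-sided PL).** For all $(x,y)$,
$$\|\nabla_xf(x,y)\|^2\ge2\mu\big(f(x,y)-\min f(\cdot,y)\big),\qquad \|\nabla_yg(x,y)\|^2\ge2\mu\big(g(x,y)-\min g(x,\cdot)\big).$$

**Assumption 2.3 (Bounded best responses).** For each $y$, some minimizer of $f(\cdot,y)$ has norm at most $R$. For each $x$, the function $g(x,\cdot)$ has minimizers, and all of them have norm at most $R$.

Player 1 may thus have an unbounded set of best responses. Replacing $f$ by $f(R\,\cdot)/(LR^2)$, and likewise $g$, we normalize to $L=R=1$ and $\mu=1/\kappa$, with $\kappa\ge1$.

**Definition 2.4.** A pair $(x,y)$ is an *$\varepsilon$-NE* if $\|\nabla_xf(x,y)\|\le\varepsilon$ and $\|\nabla_yg(x,y)\|\le\varepsilon$.

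At an $\varepsilon$-NE, no player can gain more than $\kappa\varepsilon^2/2$ by deviating. Conversely, a pair at which no player can gain more than $\varepsilon^2/2$ is an $\varepsilon$-NE.

A *query* at $(x,y)$ returns the values and full gradients of $f$ and $g$. Let $Q_k(\kappa,\varepsilon)$ be the least number of queries with which, for every $d$, some randomized algorithm finds an $\varepsilon$-NE of every normalized game with probability at least $2/3$. Computation between queries is unrestricted. Throughout, $\varepsilon\le1/2$. The proofs are in the appendices.

## 3 Algorithms and Complexity Analysis

### 3.1 Searching over the small player's strategies

Let $X_T(y)$ be the result of $T$ unit gradient steps on $f(\cdot,y)$, starting from $0$. About $\kappa\log(1/\varepsilon)$ steps make $X_T(y)$ an approximate best response. Each step can double the sensitivity to $y$, so the general Lipschitz bound for $X_T$ is $2^T=(1/\varepsilon)^{O(\kappa)}$. If the best response is unique, it is $2\kappa$-Lipschitz instead. Searching a net of strategies $y$ gives the following.

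> **Theorem 3.1.** Under Assumptions 2.1–2.3, a Nash equilibrium exists. Moreover:
>
> (a) $Q_k(\kappa,\varepsilon)\le(1/\varepsilon)^{Ck\kappa}$.
>
> (b) If $f(\cdot,y)$ has a unique minimizer for every $y$, then $O\big((17\kappa/\varepsilon)^k\kappa\log(\kappa/\varepsilon)\big)$ queries suffice.

### 3.2 One or two dimensions

For $k=1$, bisection pays only the logarithm of the Lipschitz constant. For $k=2$, we bisect in one coordinate and follow the best responses along the other. Following them along a line is cheap, even though no comparably regular choice need exist over the plane.

**Algorithm 1 (Column bisection, $k=2$).** Put $N=\lceil80\kappa/\varepsilon\rceil$, $\delta=4/N$, $T=\lceil2\kappa\ln(1/\delta)\rceil$ and $T'=\lceil\kappa\ln(4\kappa)\rceil$. For $a\in[-2,2]$, compute an integer $I(a)$ as follows.

1. Let $y^l=(a,-2+l\delta)$ for $0\le l\le N$, and let $x^0=X_T(y^0)$.
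2. Obtain $x^{l+1}$ from $x^l$ by $T'$ unit gradient steps on $f(\cdot,y^{l+1})$.
3. If some $p^l=(x^l,y^l)$ has $\|\nabla_yg(p^l)\|\le\varepsilon$, output it and stop.
4. Otherwise close the polygon $p^0,\dots,p^N$ into a loop. Go straight to $(0,y^N)$. Keeping $x=0$, follow the top, left and bottom sides of $[-2,2]^2$ to $(0,y^0)$. Then go straight to $p^0$. Let $I(a)$ be the winding number of $\nabla_yg$ along this loop.

Bisect $[-2,2]$, always keeping an interval whose endpoints have different values of $I$.

> **Theorem 3.2.** Under Assumptions 2.1–2.3,
> $$Q_1(\kappa,\varepsilon)=O\big(\kappa^2\log^2(1/\varepsilon)\big),\qquad Q_2(\kappa,\varepsilon)=O\big(\kappa^4\log^2(2\kappa)/\varepsilon^2\big).$$

The algorithms of Theorems 3.1 and 3.2 are deterministic.

### 3.3 Three or more dimensions

The factor $\kappa$ in the exponent of Theorem 3.1(a) came from a crude estimate. Nevertheless, it is essentially necessary.

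> **Theorem 3.3.** There are absolute constants $c,\kappa_0>0$, and constants $c_k>0$, such that for all $k\ge3$, $\kappa\ge\kappa_0$ and $\varepsilon\le c_k\kappa^{-3}$,
> $$Q_k(\kappa,\varepsilon)\ \ge\ (1/\varepsilon)^{\,c\,k\kappa/\log\kappa}.$$
> The bound holds even if player 2's cost is strongly convex in $y$ and $d=O\big(k\kappa\log(1/\varepsilon)/\log\kappa\big)$.

In the hard game, player 1 acts as a magnifying glass. It holds a free variable $t$, and its best responses record the phase $w=\theta(y)-t$ to exponentially high precision. Here $\theta(y)$ is an angle on a torus. Recording $w$ is compatible with smoothness because $t$ can follow $\theta(y)$ and keep $w$ fixed. Player 2 reads the record and responds according to a fixed-point problem on an exponentially fine grid. Such problems are hard from two dimensions on, and a two-dimensional torus needs three ambient dimensions. This explains the threshold.

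We build the game without normalizing it. Fix integers $m\ge3$ and $J\ge1$, and put $M=\sqrt{m\ln m}$. The condition number will be $O(M^2)$.

**The torus.** For $|\upsilon|<1/2$, let
$$Y(\theta_1,\theta_2,\upsilon)=\big((3+(1+\upsilon)\cos\theta_2)\,e^{i\theta_1},\ (1+\upsilon)\sin\theta_2\big)\in\mathbb R^3 .$$
If $y/M=Y(\theta_1,\theta_2,\upsilon)$, let $\theta(y)$ be a designated one of the two angles. Let $\nu(y)\in[0,1]$ be a fixed smooth function of $\upsilon$ that equals $0$ for $|\upsilon|\le1/8$ and $1$ for $|\upsilon|\ge1/4$. Extend $\nu$ by $1$ to the rest of $\mathbb R^3$. On $|\upsilon|\le1/4$, the first derivatives of $\theta$ and $\nu$ are $O(1/M)$ and their second derivatives are $O(1/M^2)$.

**Amplitudes.** Put
$$\delta_j=\max\{2^{-j-1},1/m\},\qquad a_0=1,\qquad a_{j+1}=(1-\delta_j)a_j .$$
For $q\in\mathbb R$, define $\rho_0=1$ and, for $1\le j\le J$,
$$\rho_j(q)=a_j\,\frac{p(q/a_j)}{\sqrt{p(q/a_j)+1/m}},\qquad p(\sigma)=\big(1-\sigma_+^3\big)_+ .$$
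Level $j$ is *live* if $\rho_j>0$, that is, if $q<a_j$. Otherwise it is *dead*. It is *mature* if $j<J$ and level $j+1$ is live. Raising $q$ kills the levels one at a time, starting with the finest.

**Cutoffs.** Fix $B=20$ and the following smooth functions.

- In any dimension, $\beta(u)=\chi(\|u\|)u$. Here $\chi$ decreases from $1$ on $[0,4]$ to $0$ on $[B-1,\infty)$, with $|\lambda\chi'(\lambda)|\le1$. Hence $\|D\beta\|\le1$.
- The map $\tau:\mathbb C\to\mathbb C$ has $|\tau|\le1$, vanishes for $|u|\ge B-1$, and equals $(u/|u|)^{16}$ for $1/2\le|u|\le2$.
- The function $\vartheta:\mathbb R\to[-1/4,\infty)$ has $0\le\vartheta'\le1$, is constant near $-\infty$, and satisfies $\vartheta(r)=r$ for $r\ge0$.

Set
$$\Lambda(u,u')=|u|^2+1-2\langle\beta(u),\tau(u')\rangle\ \ge\ (|u|-1)^2 .$$

**The cost of one magnifier.** Its variable is $\xi=(t,s,z)\in\mathbb R\times\mathbb R\times\mathbb C^J$. Put
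$$r=s/M,\qquad q=\vartheta(r)+\nu(y),\qquad u_0=e^{i(\theta(y)-t)},\qquad u_j=z_j/\rho_j(q)\ \text{ for live }j .$$
Let $E=\sum_{j=1}^JE_j$, where
$$E_j=\rho_j(q)^2\,\Lambda(u_j,u_{j-1})\ \text{ for live }j,\qquad E_j=|z_j|^2\ \text{ for dead }j .$$
If level 1 is live, then $\nu(y)<3/4$, so $\theta(y)$ is defined. With $c_0=10^{-5}$, let
$$\phi(\xi,y)=H(E,r),\qquad H(E,r)=E+c_0r^2-\frac{rE}{2\sqrt{E+r^2}},\qquad H(0,0)=0 .$$

The energy $E$ asks each level to carry sixteen times the phase of the previous one. On its own, this does not rule out critical points at which two adjacent levels disagree. The variable $r$ does. A large disagreement pushes $r$ up, which shrinks the chain until the offending level is the last live one and can be repaired. The term $c_0r^2$ then grows the chain back.

> **Lemma 3.4.** The function $\phi$ is $C$-smooth in $(\xi,y)$. For every $y$, the function $\phi(\cdot,y)$ attains its minimum $0$ at a point of norm at most $M$, and
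> $$\|\nabla_\xi\phi\|^2\ge c\,\phi/M^2 .$$
> If $\nu(y)=0$, its minimizers are exactly the points with $s=0$ and $z=\psi(\theta(y)-t)$, where
> $$\psi(w)=\big(\rho_j(0)\,e^{i16^jw}\big)_{j=1}^J .$$

The constants do not depend on $m$ or $J$. Thus, at condition number $O(m\log m)$, features of size $4^{-J/m}$ in $z$ record $w$ to precision $16^{-J}$.

**Player 1.** Split $y\in\mathbb R^k$ into $\lfloor k/3\rfloor$ blocks of three coordinates, with at most two coordinates left over. The blocks supply $\ell=2\lfloor k/3\rfloor$ angles. Player 1 holds one magnifier $\xi^i=(t_i,s_i,z^i)$ for each angle, and $f$ is the sum of their costs.

Let $\iota:\mathbb R^\ell\to\mathbb R^k$ have $j$-th block $\iota^j(t)=Y(t_{2j-1},t_{2j},0)$ and zero leftover coordinates. Then $\|D\iota\|\le4$.

**Player 2.** Consider a map $b:\{-N,\dots,N\}^\ell\to\{0,\pm e_1,\dots,\pm e_\ell\}$. It is *admissible* if two conditions hold:

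- $v+b(v)$ lies in the grid for every grid point $v$;
- $\|b(v)-b(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

Put $\eta=a_J$, $h=16^{-J}$ and $\mathcal I=[-\pi/32,\pi/32]$. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,32^{-2}]$ and is positive exactly on $[0,16^{-2})$. Define
$$K(z)=-h^{-\ell}\int_{\mathcal I^\ell}b\big(\Pi[w/h]\big)\prod_{i=1}^\ell\chi_0\Big(\frac{\|z^i-\psi(w_i)\|^2}{\eta^2}\Big)\,dw .$$
Here $[\cdot]$ rounds each coordinate to the nearest integer, and $\Pi$ clamps each coordinate to $[-N,N]$.

Write $\hat y=y/M$, with blocks $\hat y^j$. For parameters $A$ and $\omega$, let
$$g=\tfrac12\|\hat y\|^2-\sum_jA\big\langle\beta(\hat y^j/A),\iota^j(t)\big\rangle+A\omega^2\Big\langle\beta\Big(\frac{\hat y-\iota(t)}{A\omega}\Big),\,D\iota(t)K(z)\Big\rangle .$$

> **Lemma 3.5.** Let $A$ be a sufficiently large absolute constant, and let $\omega=c_k\eta$ with $c_k$ sufficiently small. Put $\omega_0=64^{-\ell}\omega/(4\ell)$ and $N=\lfloor\omega_0/(4h)\rfloor$, and suppose $N\ge1$. For every admissible $b$:
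>
> (a) The game satisfies Assumptions 2.1–2.3 with $L=C$, $\mu=c/M^2$ and $R=C_kM$, and $g$ is strongly convex in $y$.
>
> (b) A query to the game can be answered from at most $2^\ell$ values of $b$.
>
> (c) For some $c_k'>0$, any $(c_k'\eta/M^2)$-NE yields a zero of $b$ after at most $2^\ell$ further evaluations.

Theorem 3.3 follows because finding a zero of $b$ takes $\Omega(N^{\ell-1})$ evaluations.

## 4 Applications

**Games with a hub.** Suppose that players $1,\dots,n-1$ interact only through player $n$, so that $f_i=f_i(x_i,x_n)$ for $i<n$. An example is a group of firms responding to prices set by a market maker. Assume that every cost is $L$-smooth and that the $n$-sided $\mu$-PL condition holds. Assume also that each player $i<n$ always has a best response of norm at most $R$, and that all best responses of player $n$ have norm at most $R$.

The sum $\sum_{i<n}f_i$ is $nL$-smooth and $\mu$-PL in $(x_1,\dots,x_{n-1})$, and it has a minimizer of norm at most $\sqrt nR$. So Theorems 3.1 and 3.2 apply, with $\kappa=nL/\mu$ and with $\varepsilon$ replaced by $\varepsilon/(n^{3/2}LR)$. With one or two prices, an equilibrium can therefore be found with polynomially many queries, without any monotonicity or potential structure.

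With three prices, this fails. Give each of the two magnifiers of the hard game to its own player. The result is a three-player hub game to which the proof of Theorem 3.3 applies.

**Block coordinate methods.** The methods R-BCD and A-RBCD of [3] use first-order queries only, so Theorem 3.3 applies to them. The hypotheses that [3] adds to obtain linear rates cannot be dropped from its guarantees. Nor can they be replaced by strong convexity and low dimension of one of the two players.

## 5 Conclusion

The $n$-sided PL condition is exponentially weaker than strong convexity for computing equilibria of general-sum games. Against an opponent of dimension $k\ge3$, the exponent of $1/\varepsilon$ is $k\kappa$, up to a factor $\log\kappa$, in the range of Theorem 3.3. Against an opponent of dimension one or two, the complexity is polynomial in $\kappa$ and $1/\varepsilon$.

Several questions remain. We have not removed the factor $\log\kappa$, and we do not claim that the bounds for $k\le2$ are optimal. In particular, the bound for $k=1$ is one logarithm short of a linear rate. The hard games have uniformly Lipschitz gradients but no uniform bound on higher derivatives, and it would be interesting to know what such a bound changes.

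## Appendix A. Technical Lemmas

We repeatedly use the fact that a nonnegative $C$-smooth function $F$ satisfies $\|\nabla F\|^2\le2CF$. The first lemma is standard; compare [8].

**Lemma A.1.** Let $F$ be $1$-smooth and $(1/\kappa)$-PL. Let $x^{s+1}=x^s-\nabla F(x^s)$ and $\Delta=F(x^0)-\min F$. Then
$$\|\nabla F(x^s)\|\le\sqrt{2\Delta}\,e^{-s/(2\kappa)},\qquad \sum_s\|x^{s+1}-x^s\|\le2\sqrt{2\kappa\Delta},$$
and $\operatorname{dist}(x^0,\arg\min F)\le2\kappa\|\nabla F(x^0)\|$.

*Proof.* Let $\Delta_s$ and $\gamma_s$ be the gap and the gradient norm at $x^s$. Smoothness gives $\Delta_{s+1}\le\Delta_s-\gamma_s^2/2$, and the PL condition gives $\gamma_s^2\ge2\Delta_s/\kappa$. Thus $\gamma_s^2\le2\Delta_s\le2e^{-s/\kappa}\Delta$. If $\Delta_s>0$, then also
$$\gamma_s\le\sqrt{2\kappa}\,\frac{\Delta_s-\Delta_{s+1}}{\sqrt{\Delta_s}}\le2\sqrt{2\kappa}\big(\sqrt{\Delta_s}-\sqrt{\Delta_{s+1}}\big).$$
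Summing bounds the length of the path. The iterates therefore converge to a minimizer, and $\Delta\le\kappa\gamma_0^2/2$ gives the last claim. ∎

In a normalized game, the gap at the origin is at most $1/2$. Hence
$$\|\nabla_xf(X_T(y),y)\|\le e^{-T/(2\kappa)},\qquad\|X_T(y)\|\le2\sqrt\kappa,\qquad\operatorname{Lip}(X_T)\le2^T-1. \tag{1}$$
The last bound holds because one gradient step turns a Lipschitz constant $\lambda$ into at most $2\lambda+1$.

**Lemma A.2.** The amplitudes have the following properties, where primes denote derivatives in $q$.

(a) Each $\rho_j$ is nonincreasing, $\rho_j\le\rho_{j-1}$, and $\frac34a_j\le\rho_j(0)\le a_j$. Also $a_J\ge4^{-1-J/m}$ and $\sum_{j\ge1}a_j^2\le m$.

(b) If $j$ is mature, then $\rho_{j-1}\le8\rho_j$.

(c) $\sum_{j\text{ live}}\big(\rho_j'^2+\rho_j|\rho_j'|+\rho_j|\rho_j''|\big)\le CM^2$.

(d) If $j$ is mature and $q>0$, then $\rho_j\ge q$ or $\rho_j|\rho_j'|\ge q/6$.

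*Proof.* Write $\sigma_j=q/a_j$, $p_j=p(\sigma_j)$ and $G(p)=p/\sqrt{p+1/m}$, so that $\rho_j=a_jG(p_j)$. We have
$$G'(p)=\frac{p/2+1/m}{(p+1/m)^{3/2}},\qquad|G''(p)|\le(p+1/m)^{-3/2}.$$

(a) The claims on $\rho_j$ follow from the monotonicity of $G$, $p$ and $a_j$, and from $3/4\le G(1)\le1$. The claims on $a_j$ follow from
$$(1-1/m)^j\prod_{i\ge0}(1-2^{-i-1})\le a_j\le(1-1/m)^j,$$
because both the infinite product and $(1-1/m)^m$ exceed $1/4$.

(b) Maturity gives $\sigma_j<1-\delta_j$. So $p_j\ge\delta_j\ge1/m$, and $G(p_j)\ge\sqrt{p_j/2}$. For $j\ge2$, we have $\delta_{j-1}\le2\delta_j$, and hence $p_{j-1}\le p_j+3\delta_{j-1}\le7p_j$. Together with $a_{j-1}\le2a_j$ and $G(p)\le\sqrt p$, this gives $\rho_{j-1}/\rho_j\le2\sqrt{14}<8$. For $j=1$, we have $a_1=1/2$ and $p_1\ge1/4$, so $\rho_1\ge1/(2\sqrt8)>1/8$.

(c) All terms vanish if $q\le0$. For $0<\sigma_j<1$, the chain rule bounds the $j$-th term by $C\sigma_j/(1-\sigma_j+1/m)$, which increases with $\sigma_j$. The level $l$ places before the last live one has $\sigma_j\le e^{-l/m}$. The sum is therefore at most
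$$C\sum_{l=0}^m\frac m{l+1}+C\sum_{l>m}e^{-l/m}\le Cm\ln m .$$

(d) If $\sigma_j\le1/2$, then $\rho_j\ge a_j\sqrt{7/16}\ge q$. Otherwise, $p_j\ge1/m$ gives $G(p_j)G'(p_j)\ge1/4$. Then
$$\rho_j|\rho_j'|=3\sigma_j^2a_jG(p_j)G'(p_j)\ge\tfrac3{16}a_j\ge q/6 .\qquad∎$$

**Lemma A.3.** For $w,w'\in\mathcal I$, we have $\|\psi(w)-\psi(w')\|\le2\eta|w-w'|/h$. If $|w-w'|\ge h$, then $\|\psi(w)-\psi(w')\|\ge\eta/8$.

*Proof.* The first claim follows from $\rho_j(0)16^j\le8^{j-J}\eta/h$. For the second, take the largest $j\le J$ with $16^j|w-w'|\le\pi$. Then $j\ge1$ and $16^j|w-w'|\ge\pi/16$. So the $j$-th coordinates differ by at least $\frac34\eta\cdot2\sin(\pi/32)>\eta/8$. ∎

**Theorem A.4 (Chen and Teng [5]).** For each fixed $\ell\ge2$, a randomized algorithm that finds a zero of every admissible map on $\{-N,\dots,N\}^\ell$ with probability at least $2/3$ needs $\Omega(N^{\ell-1})$ evaluations.

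Admissible maps are called bounded and direction-preserving in [5]. A zero can be verified with one evaluation, so the bounded-error and expected-cost forms of this bound are equivalent.

## Appendix B. Technical Proofs

### B.1 Proof of Theorem 3.1

(a) Take $T=\lceil2\kappa\ln(2/\varepsilon)\rceil$. Let $Z_T(x)$ be the result of $T$ unit gradient steps on $g(x,\cdot)$ from $0$. It satisfies the analogue of (1).

The map $\Theta=Z_T\circ X_T$ is $4^T$-Lipschitz and sends $\mathbb R^k$ into the ball of radius $2\sqrt\kappa$. By Brouwer's theorem, it has a fixed point. An $(\varepsilon4^{-T}/4)$-net of the ball therefore contains a point $y$ with $\|\Theta(y)-y\|\le\varepsilon/2$. By (1) and smoothness, $(X_T(y),y)$ is an $\varepsilon$-NE.

The net can be chosen with at most $(1+16\sqrt\kappa\,4^T/\varepsilon)^k$ points, and testing a point takes $T+1$ queries. This proves (a). The pairs found lie in a compact set independent of $\varepsilon$. Any limit point as $\varepsilon\to0$ is stationary, and so is a Nash equilibrium by Assumption 2.2.

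(b) Let $x^\star(y)$ be the unique best response. Since $\|\nabla_xf(x^\star(y),y')\|\le\|y-y'\|$, Lemma A.1 shows that $x^\star$ is $2\kappa$-Lipschitz. For $T=\lceil2\kappa\ln(8\kappa/\varepsilon)\rceil$, it also gives $\|X_T(y)-x^\star(y)\|\le\varepsilon/4$.

Player 2's equilibrium strategy lies in the unit ball. Take an $\varepsilon/(8\kappa)$-net of this ball with at most $(17\kappa/\varepsilon)^k$ points. For some $y$ in the net, $(X_T(y),y)$ is within $\varepsilon$ of an equilibrium, and is thus an $\varepsilon$-NE. ∎

### B.2 Proof of Theorem 3.2

**The case $k=1$.** Take $T=\lceil2\kappa\ln(1/\varepsilon)\rceil$. The function $V(y)=\partial_yg(X_T(y),y)$ is $2^T$-Lipschitz. Every critical point of $g(x,\cdot)$ is a global minimizer in $[-1,1]$, so $V(-2)<0<V(2)$. Bisection finds $y$ with $|V(y)|\le\varepsilon$ in $T+O(\log(1/\varepsilon))$ rounds, each using $T+1$ queries. By (1), $(X_T(y),y)$ is an $\varepsilon$-NE.

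**The case $k=2$.** Write $V=\nabla_yg$, which is $1$-Lipschitz.

*Following a column.* We show by induction that $\|\nabla_xf(p^l)\|\le\delta$. The case $l=0$ is (1). After $y$ moves by $\delta$, the gradient norm is at most $2\delta$ and the gap is at most $2\kappa\delta^2$. By Lemma A.1, the next $T'$ steps restore the bound and move $x$ by at most $4\kappa\delta$.

Thus any output of the algorithm is an $\varepsilon$-NE. Also $\|p^{l+1}-p^l\|\le5\kappa\delta\le\varepsilon/4$, and $\|x^l\|=O(\kappa)$.

*Computing $I(a)$.* If the algorithm does not stop, then $\|V\|\ge3\varepsilon/4$ on the polygon. Along each edge, $V$ stays in a disc that excludes the origin, so the change in its argument is determined by the endpoints.

On the return path, $\|y\|\ge2$, so Lemma A.1 gives $\|V\|\ge1/(2\kappa)$. That path has length $O(\kappa)$. Hence $O(\kappa^2)$ further queries determine $I(a)$.

*The extreme columns.* For $a=-2$, the loop lies in the product of $\mathbb R^d$ with the left side of the square. This set is convex and $V$ has no zero on it, so $I(-2)=0$.

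For $a=2$, the loop lies over the boundary of the square. Contracting $x$ to $0$ shows that $I(2)$ is the winding number of $\nabla_yg(0,\cdot)$ along that boundary. Let $y_\lambda$ be the gradient flow of $g(0,\cdot)$ from a boundary point $y$. The cost strictly decreases along the flow, so $(y-y_\lambda)/\lambda$ is nonzero for $\lambda>0$. It tends to $\nabla_yg(0,y)$ as $\lambda\to0$. For large $\lambda$, the PL condition gives $\|y_\lambda\|\le3/2$ uniformly in $y$, and then $y-y_\lambda$ is homotopic to $y$ without zeros. Hence $I(2)=1$.

*Termination.* Put $U=T+NT'=O(\kappa^2\log(2\kappa)/\varepsilon)$. As in (1), each $p^l$ is $2^U$-Lipschitz in $a$. Suppose $|a-a'|\le2^{-U}\min\{\varepsilon,1/\kappa\}/8$. Then the two loops are pointwise closer than the minimum of $\|V\|$ on them, so $I(a)=I(a')$.

The bisection must therefore stop within $U+O(\log(\kappa/\varepsilon))$ rounds. Each round uses $O(U)$ queries. ∎

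### B.3 Proof of Lemma 3.4

**Smoothness of $E$.** For a live level $j\ge2$,
$$E_j-|z_j|^2=\rho_j^2-2\rho_j^2\big\langle\beta(z_j/\rho_j),\tau(z_{j-1}/\rho_{j-1})\big\rangle .$$
Regard this as a function of $(z_j,z_{j-1},\rho_j,\rho_{j-1})$. The maps $\beta$ and $\tau$ have compact support, and $\rho_j\le\rho_{j-1}$. So its first partial derivatives are $O(\rho_j)$ and its second partial derivatives are $O(1)$. The same holds for $j=1$, with the variables $(z_1,\rho_1,t,\theta)$. In particular, these first derivatives tend to zero as a level dies. Thus $E$ is continuously differentiable in $(t,z,\theta,q)$.

Consider the Hessian of $E$ away from the hyperplanes $q=a_j$. Its part in $(t,\theta,z)$ is banded with bounded entries, so it has norm $O(1)$. By the chain rule and Lemma A.2(c),
$$\|\partial_q\nabla_{t,\theta,z}E\|=O(M),\qquad|\partial_q^2E|=O(M^2),\qquad|\partial_qE|=O(M^2).$$
Hence $E$ is $C$-smooth as a function of $(t,z,\theta,Mq)$. Its derivative in $Mq$ is $O(M)$, and its derivative in $\theta$ is $O(1)$.

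Now $Mq=M\vartheta(s/M)+M\nu(y)$ has first derivatives $O(1)$ and second derivatives $O(1/M)$. The angle $\theta(y)$ enters only where $\nu(y)<3/4$, and has bounded derivatives there. So $E$ is $C$-smooth in $(\xi,y)$. Since $E\ge0$, we obtain
$$\|\nabla E\|\le C\sqrt E. \tag{2}$$

**Smoothness of $\phi$.** Put $S=\sqrt{E+r^2}$. For $S>0$, direct computation gives
$$c_0S^2\le H\le\tfrac32S^2,\qquad H_E=1-\frac{r(E/2+r^2)}{2S^3}\in\big[\tfrac12,\tfrac32\big],\qquad H_r=2c_0r-\frac{E^2}{2S^3}. \tag{3}$$
Moreover, $H_{EE}=O(S^{-2})$, $H_{Er}=O(S^{-1})$ and $H_{rr}=O(1)$. With (2), this shows that $\nabla\phi$ is locally $C$-Lipschitz where $S>0$.

We also have $\phi=O(S^2)$ and $\|\nabla\phi\|=O(S)$. So $\nabla\phi$ exists and is continuous everywhere, and it vanishes on $\{S=0\}$. On a segment that meets this set, apply the local bound from each endpoint up to the first point of the set. It follows that $\nabla\phi$ is $C$-Lipschitz everywhere.

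**Minimizers.** By (3), $\phi=0$ exactly when $r=E=0$. This means that $s=0$, that $z_j=\rho_j(\nu(y))\,e^{i16^j(\theta(y)-t)}$ on live levels, and that $z_j=0$ on dead levels. For $t=0$, this point has norm at most $\sqrt m\le M$.

**The PL inequality.** By (3), it suffices to prove, for $S>0$, that
$$S\le CM\|\nabla_\xi\phi\|. \tag{4}$$

We test the gradient against a direction $v$ that shrinks the chain and preserves its phases. Dots denote derivatives along $v$. Set $\dot t=0$ and $\dot s=M$, so that $\dot r=1$. Set
$$\dot z_j=\begin{cases}\vartheta'(r)\,\rho_j'(q)\,u_j&\text{if $j$ is live and }|u_j|<B,\\0&\text{otherwise.}\end{cases}$$
By Lemma A.2(c), $\|v\|\le CM$.

For a live level with $|u_j|<B$, we have $\dot u_j=0$. For a live level with $|u_j|\ge B$, both $\beta$ and $\tau$ vanish near $u_j$. Write $\Lambda_j=\Lambda(u_j,u_{j-1})$. Let $\bar\Lambda_j=\Lambda_j$ in the first case and $\bar\Lambda_j=1$ in the second. Then
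$$\dot E=2\vartheta'(r)\sum_{j\text{ live}}\rho_j\rho_j'\bar\Lambda_j\le0,\qquad-\dot\phi=H_E|\dot E|+\frac{E^2}{2S^3}-2c_0r. \tag{5}$$

**Case 1: $r\le0$.** Either $E\ge S^2/2$ or $|r|\ge S/\sqrt2$. In both situations (5) gives $-\dot\phi\ge c_0S$, which implies (4).

**Case 2: $r>0$, and some mature level $j$ has $\Lambda_j\ge1/100$.** Here $q\ge r$, $\vartheta'(r)=1$ and $\bar\Lambda_j\ge1/100$.

If $E\ge r^2/100$, then $E^2/(2S^3)\ge S/(2\cdot101^2)>3c_0S$.

Otherwise $\rho_j^2/100\le E<r^2/100$, so $\rho_j<q$. Lemma A.2(d) then gives $|\dot E|\ge r/300$. Since $r\ge S/2$ here, we get $H_E|\dot E|\ge S/1200>3c_0S$.

In both situations (5) gives $-\dot\phi\ge c_0S$, which implies (4).

**Case 3: $r>0$, and every mature level has $\Lambda_j<1/100$.** We claim that
$$\sqrt E\le C\|\nabla_{t,z}E\|. \tag{6}$$
Granting this, (3) gives $\sqrt E\le C\|\nabla_\xi\phi\|$. By (2), $|\dot E|\le CM\sqrt E$. So (5) yields
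$$2c_0r\le|\dot\phi|+\tfrac32|\dot E|+\tfrac12\sqrt E\le CM\|\nabla_\xi\phi\|,$$
and (4) follows.

It remains to prove (6). Here $q$ is fixed and all gradients are taken in $(t,z)$. Dead levels have $\nabla_{z_j}E=2z_j$, which proves the claim if no level is live. Otherwise let $l$ be the last live level. The levels $1\le j<l$ are mature, so $\big||u_j|-1\big|<1/10$ for each of them. In particular, $|\tau(u_{l-1})|=1$.

*The last live level.* We have $\nabla_{z_l}E=\rho_l\nabla_u\Lambda(u_l,u_{l-1})$. If $|u_l|\le4$, then $\|\nabla_u\Lambda\|=2\sqrt{\Lambda_l}$. If $|u_l|>4$, then $\|\nabla_u\Lambda\|\ge2|u_l|-2\ge|u_l|+1\ge\sqrt{\Lambda_l}$. Consequently,
$$\sum_{j\ge l}E_j\le\|\nabla E\|^2 .$$
This sum is nonnegative and $C$-smooth in $(t,z)$, so its gradient has norm at most $C\|\nabla E\|$. The remainder $E'=\sum_{j<l}E_j$ therefore satisfies $\|\nabla E'\|\le C\|\nabla E\|$.

*The mature levels.* Write $u_j=\lambda_je^{i\varphi_j}$, and let $\alpha_j$ be $\varphi_j-16\varphi_{j-1}$ reduced to $(-\pi,\pi]$. For $1\le j<l$,
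$$\Lambda_j=(\lambda_j-1)^2+2\lambda_j(1-\cos\alpha_j)<1/100 .$$
Thus $|\alpha_j|\le0.11$, and $\Lambda_j$ is comparable to $(\lambda_j-1)^2+\alpha_j^2$.

Choose a new direction in $(t,z)$, again denoted by dots, by setting $\dot\varphi_{l-1}=0$ and
$$\dot\lambda_j=1-\lambda_j,\qquad\dot\varphi_{j-1}=\frac{\dot\varphi_j+\alpha_j}{16}\qquad(1\le j<l).$$
The value $\dot\varphi_0$ is realized by $\dot t=-\dot\varphi_0$. Then $\dot\alpha_j=-\alpha_j$, and
$$\dot\Lambda_j=-2(\lambda_j-1)^2+2(1-\lambda_j)(1-\cos\alpha_j)-2\lambda_j\alpha_j\sin\alpha_j\le-\Lambda_j .$$
So $E'$ decreases at rate at least $E'$ in this direction.

By Lemma A.2(b),
$$\rho_{j-1}|\dot\varphi_{j-1}|\le\tfrac12\big(\rho_j|\dot\varphi_j|+\rho_j|\alpha_j|\big).$$
The triangle inequality in $\ell_2$ now gives $\sum_{j\ge0}\rho_j^2\dot\varphi_j^2\le\sum_{j\ge1}\rho_j^2\alpha_j^2\le CE'$, where the sums run over $j<l$. Since $\rho_0=1$, the direction has norm at most $C\sqrt{E'}$. Therefore $\sqrt{E'}\le C\|\nabla E'\|$, which completes the proof of (6). ∎

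### B.4 Proof of Lemma 3.5

**Locality.** Fix $z$, and let $W$ be the set of $w\in\mathcal I^\ell$ at which the product in the definition of $K(z)$ is positive. If $w,\tilde w\in W$, then $\|\psi(w_i)-\psi(\tilde w_i)\|<\eta/8$ for all $i$. Lemma A.3 gives $\|w-\tilde w\|_\infty<h$.

So $W$ has volume at most $h^\ell$. The grid points $\Pi[w/h]$ with $w\in W$ are pairwise within distance one in the maximum norm, and there are at most $2^\ell$ of them. We call them the points *read at $z$*. They can be identified without evaluating $b$, and their labels determine $K(z)$ and $DK(z)$. Since $b$ enters the game only through $K$, this proves (b).

Differentiating under the integral also gives
$$\|K\|_1\le1,\qquad\|DK\|\le C_k/\eta,\qquad\|D^2K\|\le C_k/\eta^2 . \tag{7}$$

**The assumptions.** Each magnifier has its own variables, and each block of $y$ enters two magnifiers. By Lemma 3.4, $f$ is therefore $C$-smooth and $(c/M^2)$-PL in $x$. It has a minimizer of norm at most $\sqrt\ell M$.

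The Hessian of $g$ in $\hat y$ differs from the identity by $O(1/A)$. Choose $A\ge2$ so that this Hessian is at least $\frac12I$. The first two terms of $g$ separate over blocks and are $C$-smooth. By (7), the Hessian of the third term in $(t,z,\hat y)$ has norm at most
$$C+C_k\big(\omega/\eta+\omega^2/\eta^2\big).$$
This is at most $C+1$ once $c_k$ is small. Since $M\ge1$, the function $g$ is $C$-smooth in $(x,y)$. It is also $1/(2M^2)$-strongly convex in $y$.

Consider the point
$$\hat y^\star=\iota(t)-\omega\,D\iota(t)K(z).$$
All the cutoffs in $g$ act as the identity near this point, so the gradient in $\hat y$ vanishes there. The best response is thus $M\hat y^\star$, which has norm at most $C_kM$. This proves (a).

**Reading a zero.** Let $(x,y)$ be an $\varepsilon'$-NE, where $\varepsilon'=c_k'\eta/M^2$. We take $c_k$ small first, and then $c_k'$ much smaller.

Strong convexity gives $\|\hat y-\hat y^\star\|\le2M\varepsilon'$. So $\hat y$ is within $5\omega$ of $\iota(t)$, and $\nu$ vanishes on every block. Let $w\in\mathbb R^\ell$ be the representative near zero of $\theta(y)-t$, where $\theta$ now collects all $\ell$ angles. Since $\theta(M\iota(t))=t$ modulo $2\pi$, Taylor expansion at $\iota(t)$ gives
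$$\|w+\omega K(z)\|_1\le C_k(\omega^2+M\varepsilon')<\omega_0 . \tag{8}$$

By Lemma A.1, after rescaling, $x$ is within $CM^2\varepsilon'$ of a minimizer of $f(\cdot,y)$. Lemma 3.4 therefore provides $w'\in\mathbb R^\ell$ with
$$\|w-w'\|_\infty\le\omega_0/2,\qquad\|z^i-\psi(w_i')\|\le\eta/64\quad\text{for all }i .$$
By (7) and (8), $w'$ lies well inside $\mathcal I^\ell$. By Lemma A.3, the product defining $K(z)$ equals $1$ on the cube of side $h/64$ centered at $w'$. So its integral is at least $64^{-\ell}h^\ell$. Also $w'\in W$, so all of $W$ is within $h$ of $w'$ in the maximum norm.

Suppose that $w_i>2\omega_0$ for some $i$. Since $h\le\omega_0/4$, every point of $W$ has $i$-th coordinate at least $\omega_0\ge Nh$. Every grid point read at $z$ then has $i$-th coordinate $N$. Admissibility gives $b_i\le0$ at these points, so $K_i(z)\ge0$. This contradicts (8). The case $w_i<-2\omega_0$ is symmetric.

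Hence $\|w\|_\infty\le2\omega_0$, and (8) gives
$$\|K(z)\|_1<(2\ell+1)\,\omega_0/\omega<64^{-\ell}.$$
By admissibility, no two points read at $z$ have opposite nonzero labels. So no cancellation occurs in any coordinate of $K(z)$. If all these labels were nonzero, we would have $\|K(z)\|_1\ge64^{-\ell}$. One of the points read at $z$ is therefore a zero of $b$, which proves (c). ∎

### B.5 Proof of Theorem 3.3

The game of Lemma 3.5 has condition number at most $C_1m\ln m$, for an absolute constant $C_1\ge1$. Let $m$ be the largest integer with $C_1m\ln m\le\kappa$. For $\kappa\ge\kappa_0$, we have $m\ge3$ and $m=\Theta(\kappa/\log\kappa)$. Put
$$J=\big\lceil\tfrac m2\log_4(1/\varepsilon)\big\rceil .$$
Then $h\le\varepsilon^m$, and Lemma A.2(a) gives $\eta\ge\sqrt\varepsilon/8$. For $\varepsilon\le c_k$, it follows that
$$N\ge c_k\,\varepsilon^{1/2-m}-1\ge\varepsilon^{-(m-1)} .$$

Normalize the game to $L=R=1$. This divides gradients by $C_kM$. An $\varepsilon$-NE of the normalized game thus meets the accuracy required in Lemma 3.5(c) whenever $\varepsilon\le c_k\sqrt\varepsilon/M^3$. Since $M^2\le\kappa$, this holds for $\varepsilon\le c_k\kappa^{-3}$.

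By Lemma 3.5, an algorithm that makes $Q$ queries to the game finds a zero of any admissible $b$ with at most $2^\ell(Q+1)$ evaluations. Theorem A.4 gives, after decreasing the bound on $\varepsilon$ by a factor depending only on $k$,
$$Q\ \ge\ c_kN^{\ell-1}-1\ \ge\ (1/\varepsilon)^{(m-2)(\ell-1)} .$$
We have $m-2\ge m/3$ and $\ell-1=2\lfloor k/3\rfloor-1\ge k/5$. The exponent is therefore at least $ck\kappa/\log\kappa$. Finally, player 1 has dimension $d=\ell(2J+2)=O\big(k\kappa\log(1/\varepsilon)/\log\kappa\big)$. ∎
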